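\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb,amsmath,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newtheorem{Th}{Theorem}
\theoremstyle{remark}
\newtheorem{rmq}{Remark}

\title[Band perturbations of diagonal matrices]{A short proof of the first order expansion for band perturbations of diagonal matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Benaych-Georges and Enriquez expressed through a Hilbert transform the first order effect of a small Gaussian band matrix on the limiting spectral law of a diagonal matrix. We give a short proof of their theorem, under the same hypotheses (a bounded variance profile which is a function of the unperturbed eigenvalues, and a compactly supported spectral density satisfying, jointly with the profile, a H\"older condition) and for the same test functions $s\mapsto 1/(z-s)$. The Hilbert transform is identified by one application of Fubini's theorem and one translation. The remainder is shown to be quadratic in the variance of the perturbation.
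\end{abstract}

\maketitle

\section{First order variation of the spectral law of a large diagonal matrix}

This note concerns the matrix $D_n^\eps=D_n+\sqrt{\eps/n}\,X_n$, where $D_n$ is deterministic and diagonal and $X_n$ is a Gaussian matrix with a variance profile. Under the hypotheses recalled below, Benaych-Georges and Enriquez \cite{BE} computed the derivative at $\eps=0$ of its limiting spectral law. Our purpose is to give a simpler proof of their formula.

As in \cite{BE}, the starting point is the equation that characterizes the limiting law. No other result on random matrices or on singular integrals is needed.

\bigskip

Let $D_n=\operatorname{diag}(a_n(1),\ldots,a_n(n))$ be real and let $X_n=[x^n_{i,j}]_{i,j=1}^n$ be real symmetric or Hermitian. All functions are taken to be Borel. The model is specified by three conditions:
\begin{enumerate}
\item[(a)] the $x^n_{i,j}$, $i\le j$, are independent centered Gaussian variables, with variances $\sigma_n^2(i,j)$;
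\item[(b)] there are bounded real functions $\sigma$ on $[0,1]^2$ and $f$ on $[0,1]$ such that $\sigma_n^2(\lfloor nx\rfloor,\lfloor ny\rfloor)\to\sigma^2(x,y)$ and $a_n(\lfloor nx\rfloor)\to f(x)$ in $L^\infty$ as $n\to\infty$;
\item[(c)] the discontinuity points of $\sigma$ form a closed set, which has finitely many points on each vertical line.
\end{enumerate}

Write $\C^\pm$ for the open upper and lower half-planes. By Shlyakhtenko's theorem \cite[Th.~4.3]{Sh96}, in the form used in \cite{BE}, the spectral law of $D_n^\eps$ converges for each $\eps\ge0$ to a probability measure $\mu_\eps$ such that, for $z\in\C^+$,
\begin{equation}\label{eq:fixed}
\begin{gathered}
\int\frac{\ud\mu_\eps(s)}{z-s}=\int_0^1C_\eps(x,z)\,\ud x,\\
C_\eps(x,z)=\frac1{z-f(x)-\eps\int_0^1\sigma^2(x,y)C_\eps(y,z)\,\ud y},
\end{gathered}
\end{equation}
where each $C_\eps(x,\cdot)$ is an analytic map from $\C^+$ to $\C^-$. In particular $\mu:=\mu_0$ is the image of the Lebesgue measure on $[0,1]$ under $f$.

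The class of test functions and the Hilbert transform are
\[
\mathcal T=\Big\{s\mapsto\frac1{z-s}\;;\;z\in\C^+\Big\},\qquad
H[u](s)=\lim_{\eta\to0}\int_{|t-s|>\eta}\frac{u(t)}{s-t}\,\ud t .
\]
The remaining hypotheses of \cite{BE} are the following:
\begin{enumerate}
\item[(d)] $\mu$ is absolutely continuous, with density $\rho$;
\item[(e)] $\sigma^2(x,y)=\tau(f(x),f(y))$ for all $x,y$, where $\tau$ is a symmetric function on $\R^2$;
\item[(f)] for some $\eta_0,\alpha>0$ and $C<\infty$, almost every $s\in\R$ satisfies
\[
|\tau(s,t)\rho(t)-\tau(s,s)\rho(s)|\le C|t-s|^\alpha\qquad\text{whenever }|t-s|\le\eta_0.
\]
\end{enumerate}
We set
\[
K(s,t):=\tau(s,t)\rho(s)\rho(t),\qquad F(s):=-\rho(s)H[\tau(s,\cdot)\rho(\cdot)](s),
\]
with $F(s)=0$ where $\rho(s)=0$. By (d) and (e), $K(s,t)\,\ud s\,\ud t$ is the image of the finite measure $\sigma^2(x,y)\,\ud x\,\ud y$ under $(x,y)\mapsto(f(x),f(y))$. Thus $K$ is symmetric and integrable.

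\begin{Th}\label{th}
Assume \textup{(a)--(f)}. Then $F$ is defined almost everywhere and integrable, and for each $g\in\mathcal T$, as $\eps\to0$,
\begin{equation}\label{eq:main}
\int g\,\ud\mu_\eps=\int g\,\ud\mu-\eps\int g'(s)F(s)\,\ud s+O(\eps^2).
\end{equation}
If moreover $F$ has bounded variation, then $\mu_\eps=\mu+\eps\,\ud F+O(\eps^2)$, both sides being tested against any $g\in\mathcal T$.
\end{Th}

\begin{rmq}
This is Theorem 1 of \cite{BE}, with $O(\eps^2)$ in place of $o(\eps)$. The expansion also holds in the sense of distributions. This complement, which the proof below does not use, is established in Section~\ref{sec:smooth}.
\end{rmq}

\begin{rmq}\label{rmq:weak}
Hypothesis (f) serves only to ensure that
\begin{equation}\label{eq:dini}
I:=\int_\R\int_0^\infty\frac{|K(s,s+h)-K(s,s-h)|}{h}\,\ud h\,\ud s<\infty .
\end{equation}
The theorem therefore remains true if (f) is replaced by \eqref{eq:dini}. This condition allows $\rho$ to have jumps, as in Section~\ref{sec:unif}.
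\end{rmq}

\begin{rmq}
The proof has two halves, like the one in \cite{BE}. The same division appears in the later work of Benaych-Georges, Enriquez and Micha\"il \cite[Prop.~2 and 4]{BEM}, where $\eps$ is also allowed to depend on $n$. The first half expands \eqref{eq:fixed}, and is their computation with the denominators cleared.

The simplification is in the second half, which identifies the first order term and takes up most of the proof in \cite{BE}. There, a partial fraction decomposition introduces the singular factor $(s-t)^{-2}$, which is controlled by Taylor's formula. A strip around the diagonal is then removed, and two dominated convergence arguments let its width go to zero. We start instead from $F$, written as an absolutely convergent integral over a half-line. One translation then cancels the singularity, so these steps are not needed. What is left of them is the one-line check of \eqref{eq:dini}.

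The ingredients are classical. The half-line form of the Hilbert transform is in \cite[Ch.~V]{Ti}. For a constant profile, symmetrization into the divided difference of $g'$ is the usual way of writing the limit equation of Dyson's Brownian motion, see \cite{RS} or \cite[Sect.~4.3]{AGZ}.
\end{rmq}

\begin{proof}[Proof of Theorem \ref{th}]
Fix $z\in\C^+$ and let $g(s)=1/(z-s)$.

\smallskip
\noindent\emph{Expansion.} Put $u_\eps=C_\eps(\cdot,z)$, so that $u_0=g\circ f$, and let $S$ be the integral operator on $[0,1]$ with the bounded kernel $\sigma^2$. Equation \eqref{eq:fixed} reads $1/u_\eps=1/u_0-\eps Su_\eps$. The right side has imaginary part at least $\Im z$, so $|u_\eps|\le1/\Im z$. Multiplying the equation by $u_0u_\eps$ gives
\begin{equation}\label{eq:res}
u_\eps=u_0+\eps\,u_0\,u_\eps\,Su_\eps .
\end{equation}
Hence $u_\eps=u_0+O(\eps)$ uniformly on $[0,1]$. Inserting this in the right side of \eqref{eq:res} and integrating over $[0,1]$, we get
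\begin{equation}\label{eq:exp}
\int g\,\ud\mu_\eps=\int g\,\ud\mu+\eps\iint g(s)^2g(t)K(s,t)\,\ud s\,\ud t+O(\eps^2).
\end{equation}

\smallskip
\noindent\emph{Identification.} Using (f) for $h\le\eta_0$, and $1/h\le1/\eta_0$ otherwise, we see that $I\le 2C\eta_0^\alpha/\alpha+\|K\|_{L^1}/\eta_0<\infty$. Pairing $t=s+h$ with $t=s-h$ in the definition of $H$ thus shows that, for almost every $s$,
\begin{equation}\label{eq:F}
F(s)=\int_0^\infty\frac{K(s,s+h)-K(s,s-h)}{h}\,\ud h,
\end{equation}
and that $F$ is integrable. Since $g'=g^2$ and $g(t)-g(s)=(t-s)g(s)g(t)$,
\begin{align*}
-\int g'(s)F(s)\,\ud s
&=\int_0^\infty\!\!\int_\R g'(s)\,\frac{K(s,s-h)-K(s,s+h)}{h}\,\ud s\,\ud h\\
&=\int_0^\infty\!\!\int_\R\frac{g'(s+h)-g'(s)}{h}\,K(s,s+h)\,\ud s\,\ud h\\
&=\iint_{s<t}\big(g(s)^2g(t)+g(t)^2g(s)\big)K(s,t)\,\ud s\,\ud t\\
&=\iint g(s)^2g(t)K(s,t)\,\ud s\,\ud t .
\end{align*}
The first equality is Fubini's theorem, which applies because $I<\infty$ and $g'$ is bounded. The second is the translation $s\to s+h$ in the term containing $K(s,s-h)$, a term which is integrable in $s$ for almost every $h$. The second and the fourth use the symmetry of $K$.

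Together with \eqref{eq:exp}, this proves \eqref{eq:main}. Finally, if $F$ has bounded variation, integration by parts gives $-\int g'F\,\ud s=\int g\,\ud F$, because $g$ vanishes at infinity.
\end{proof}

\section{Examples and a complement}

\subsection{Uniform law and band of constant width}\label{sec:unif}
Take $f(x)=x$ and $\sigma^2(x,y)=\one_{|x-y|\le\ell}$, with $0<\ell\le1$. This is the first example of \cite{BE}. Strictly speaking it does not satisfy (f), since $\rho=\one_{[0,1]}$ jumps at $0$ and $1$ while $\tau(s,s)=1$ on $[0,1]$. However, for $0<s<1$ and $h>0$,
\[
K(s,s+h)-K(s,s-h)=\one_{h\le\ell\wedge(1-s)}-\one_{h\le\ell\wedge s}.
\]
For fixed $s$ this has a constant sign, so \eqref{eq:F} and \eqref{eq:dini} give
\[
F(s)=\one_{(0,1)}(s)\log\frac{\ell\wedge(1-s)}{\ell\wedge s},\qquad I=\int_0^1|F(s)|\,\ud s<\infty .
\]
By Remark~\ref{rmq:weak}, the expansion \eqref{eq:main} holds, with the function $F$ given in \cite{BE}.

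\subsection{Semi-circular law and constant profile}
Let $\sigma\equiv1$ and let $\mu$ be the semi-circular law of variance $c>0$. Then (f) holds with $\tau\equiv1$ and $\alpha=1/2$, and $H[\rho](s)=s/(2c)$ on the support of $\rho$. The first order coefficient in \eqref{eq:main} is therefore $\frac1{2c}\int sg'(s)\,\ud\mu(s)$. This agrees with the fact that $\mu_\eps$ is semi-circular of variance $c+\eps$, and so is the image of $\mu$ under $s\mapsto s\sqrt{1+\eps/c}$.

\subsection{Smooth test functions}\label{sec:smooth}
Assume (a)--(e) and either (f) or \eqref{eq:dini}. Set $A=\sup\sigma^2$ and
\[
R_\eps(\varphi):=\int\varphi\,\ud\mu_\eps-\int\varphi\,\ud\mu+\eps\int\varphi'(s)F(s)\,\ud s .
\]
We show that, for every Schwartz function $\varphi(s)=\int e^{-i\xi s}\psi(\xi)\,\ud\xi$,
\begin{equation}\label{eq:smooth}
|R_\eps(\varphi)|\le A^2\eps^2\int\xi^4|\psi(\xi)|\,\ud\xi .
\end{equation}
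Thus $\mu_\eps=\mu+\eps F'+O(\eps^2)$ in the sense of tempered distributions, whether or not $F$ has bounded variation.

Let $z=w+iv$ with $v>0$, and $g_z(s)=1/(z-s)$. By \eqref{eq:res} and the identification above,
\[
R_\eps(g_z)=\eps\int_0^1u_0\big((u_\eps-u_0)\,Su_\eps+u_0\,S(u_\eps-u_0)\big)\,\ud x .
\]
Also by \eqref{eq:res}, $|u_\eps-u_0|\le\eps Av^{-2}|u_0|\le\eps Av^{-3}$. Hence
\[
|R_\eps(g_z)|\le\frac{2A^2\eps^2}{v^3}\int\frac{\ud\mu(s)}{|z-s|^2},
\qquad\text{and so}\qquad
\int_\R|R_\eps(g_{w+iv})|\,\ud w\le\frac{2\pi A^2\eps^2}{v^4}.
\]
Let $r(\xi)$ be the value of $R_\eps$ on $s\mapsto e^{-i\xi s}$. The function $r$ is continuous and $O(1+|\xi|)$. Since $g_z(s)=-i\int_0^\infty e^{i\xi(z-s)}\,\ud\xi$, Fubini's theorem gives
\[
R_\eps(g_{w+iv})=-i\int_0^\infty e^{i\xi w}e^{-v\xi}r(\xi)\,\ud\xi .
\]
Fourier inversion in $w$ yields $e^{-v\xi}|r(\xi)|\le A^2\eps^2v^{-4}$ for all $\xi,v>0$. Choosing $v=4/\xi$, we obtain $|r(\xi)|\le A^2\eps^2\xi^4$, and this extends to $\xi<0$ by conjugation. As $R_\eps(\varphi)=\int r(\xi)\psi(\xi)\,\ud\xi$, the bound \eqref{eq:smooth} follows.

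\end{document}
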